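\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newtheorem{def1}{Definition}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sequence-based Average Dwell Time without Preview:\\ The Sharp Factor $(n-1)^2$ for Quadratic Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note determines how much a quadratic design for a switched linear system can gain from knowing the order of the subsystems in advance. We consider state-feedback designs in dimension $n\ge2$ with a prescribed decay rate for each subsystem. Their gains, Lyapunov matrices and inverse Lyapunov matrices are uniformly bounded, but may depend on arbitrarily many predecessors and successors of the active subsystem. We construct a causal controller that achieves exponential stability when the sequence-based average dwell times exceed $(n-1)^2$ times the thresholds certified by such a design. The factor does not depend on the number of subsystems, and for every $n$ it is the smallest one valid for all systems, even if arbitrary causal controllers are allowed. Memoryless homogeneous feedback attains the same factor, and one linear gain per subsystem attains $(n-1)^2(n+2)/2$. These results hold in continuous and in discrete time. A family of three-dimensional continuous-time systems shows that no factor depending only on $n$ exists if the competing controller need not have such a quadratic certificate.
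\end{abstract}

\section{Introduction}

A switched system with stable linear subsystems remains stable if it switches slowly enough, and much work has gone into weakening the meaning of ``slowly''. In 1996, paper \cite{morse} used a lower bound on the time between switches. In 1999, paper \cite{hm} required this bound only on average. Paper \cite{zhao} then gave each subsystem its own average dwell time. In 2018, Zheng, Zhang, Zhang and Su \cite{zheng} gave each \emph{transition} its own threshold. Their design assigns a quadratic function and a gain to every subsystem. If the function of subsystem $p$ decays at rate $\gamma_p$, and a switch from $q$ to $p$ increases the active function by a factor of at most $\mu_{p|q}$, then the threshold for that switch is $\ln\mu_{p|q}/\gamma_p$, or $\ln\mu_{p|q}/\gamma_q$ if the time is counted before the switch.

The motivation in \cite{zheng} is that information on predecessors and successors reduces conservativeness. This idea can be taken much further, because the functions and gains themselves may depend on a long stretch of the switching sequence. Such path-dependent conditions are developed for discrete-time systems in \cite{ld,eld,philippe,drj}. For arbitrary switching in discrete time, paper \cite{lima} shows that memory of the \emph{past} is unnecessary if nonlinear feedback is allowed. Converse Lyapunov theorems for average dwell time are given in \cite{drt}. On the side of online algorithms, convex body chasing \cite{bklls,aggt,sellke} compares causal decisions with decisions made in hindsight, and it has been used to select models of unknown time-varying plants \cite{ygw}.

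However, these results do not say how much dwell time the \emph{successors} can save, and a controller does not normally know them. The difficulty is that different futures call for different Lyapunov functions. Outside the plane, two control Lyapunov functions of one linear system need not admit a common control \cite{gbc}, so one cannot simply make all candidates decrease together.

In this note, we answer the question for uniformly bounded quadratic designs with prescribed decay rates (Definition \ref{d:att}) in dimension $n\ge2$. The contributions are as follows.

1) We construct a causal controller that matches every such design up to the factor $(n-1)^2$ in the thresholds (Theorem \ref{t:online}). It needs a bound on the conditioning and the gains of the design, but it needs the matrices of a subsystem only when that subsystem becomes active. Its Lyapunov function is the maximum of $x^T\adj(U)x$ over a convex set of candidates $U$.

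2) For a known family of subsystems, memoryless homogeneous feedback attains the same factor (Theorem \ref{t:static}). The original matrix inequalities of \cite{zheng} attain the factor $(n-1)^2(n+2)/2$ (Theorem \ref{t:linear}).

3) For every $n$, the factor $(n-1)^2$ is optimal among all causal controllers (Theorem \ref{t:sharp}). If the quadratic certificate is not required of the competitor, then no factor depending only on $n$ exists, already for continuous-time systems with $n=3$ (Theorem \ref{t:nonquad}).

Section II gives the definitions and the tools taken from the literature. Section III contains the main results. Section IV presents an example, and Section V concludes.

\textit{Notation:} We write $|x|$ for the Euclidean norm, $\|A\|$ for the induced norm, and $e_1,\dots,e_n$ for the standard basis. Symmetric matrices are compared in the semidefinite order $\preceq$. The adjugate of $U$ is $\adj(U)$, so $\adj(U)=\det(U)U^{-1}$ for invertible $U$. As in \cite{zheng}, $p|q$ denotes a switch from subsystem $q$ to subsystem $p$. A feedback is homogeneous if $\varphi(cx)=c\varphi(x)$ for all real $c$. Throughout, $n\ge2$ and
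\[
C_n=(n-1)^2 .
\]

\section{PRELIMINARIES}

Consider the continuous-time and discrete-time systems
\begin{align}
\dot x(t)&=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\label{e:ct}\\
x(t+1)&=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\label{e:dt}
\end{align}
where $x\in\mathbb R^n$ and $\sigma$ takes values in a finite set $\mathcal S$. In continuous time, $\sigma$ is right-continuous and has finitely many switches on bounded intervals. The allowed switches $p|q$, $p\ne q$, form a set $\mathcal E$, which may contain all pairs. A \emph{word} is a sequence $w=(p_0,\dots,p_k)$, $k\ge0$, with every $p_i|p_{i-1}\in\mathcal E$. The word of subsystems visited during $[t_1,t_2)$ is denoted by $w[t_1,t_2)$. It records their order but not their durations.

Each subsystem has a prescribed rate $\lambda_p>0$, with $\lambda_p<1$ in discrete time. Put $\gamma_p=\lambda_p$ for (\ref{e:ct}) and $\gamma_p=-\ln(1-\lambda_p)$ for (\ref{e:dt}). Let $\Gamma(t_1,t_2)$ be the integral, or the sum, of $\gamma_{\sigma(t)}$ over $[t_1,t_2)$.

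\begin{def1}
A controller is \emph{causal} if, for every $t$, its input on $[0,t)$ is determined by $x(0)$ and by the restriction of $\sigma$ to $[0,t)$. Continuous-time inputs are locally integrable. A closed loop is globally uniformly exponentially stable (GUES) over a class of signals if there are $c,\alpha>0$ such that $|x(t)|\le ce^{-\alpha t}|x(0)|$ for all $t$, all $x(0)$ and all signals in the class.
\end{def1}

\begin{def1}\cite{zheng}
Let $N_{p|q}(t_1,t_2)$ count the switches $p|q$ in $[t_1,t_2)$. A signal has sequence-based average subsequence dwell times (SBASDT) $\tau_{p|q}>0$, with chatter bound $N_0$, if
\begin{equation}\label{e:adt}
N_{p|q}(t_1,t_2)\le N_0+T_{p|q}(t_1,t_2)/\tau_{p|q}
\end{equation}
for all $p|q\in\mathcal E$ and $t_1<t_2$. Here $T_{p|q}(t_1,t_2)$ is the time in $[t_1,t_2)$ spent in those visits to $p$ that directly follow $q$. It has sequence-based average preceding dwell times (SBAPDT) $\tau_{p|q}$ if (\ref{e:adt}) holds with $T_{p|q}$ the time spent in those visits to $q$ that directly precede $p$.
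\end{def1}

We write $\Sigma(\tau)$ for either class, with an arbitrary but fixed chatter bound. Given numbers $\mu_{p|q}\ge1$, define $\mu(w)=\prod_{i=1}^k\mu_{p_i|p_{i-1}}$ and
\begin{equation}\label{e:star}
\tau^*_{p|q}=\frac{\ln\mu_{p|q}}{\gamma_p}\quad\text{for SBASDT},\qquad
\tau^*_{p|q}=\frac{\ln\mu_{p|q}}{\gamma_q}\quad\text{for SBAPDT}.
\end{equation}
The inequality $\tau>C\tau^*$ is meant for every $p|q\in\mathcal E$. The following estimate is the counting argument of \cite{zheng}.

\begin{lem}\label{l:count}
If $C>0$ and $\tau>C\tau^*$, then there are $c,\alpha>0$, with $\alpha$ independent of the chatter bound, such that every signal in $\Sigma(\tau)$ satisfies
\[
\mu(w[t_1,t_2))^{C}e^{-\Gamma(t_1,t_2)}\le ce^{-\alpha(t_2-t_1)} .
\]
\end{lem}
\begin{IEEEproof}
Choose $\theta\in(0,1)$ with $C\tau^*\le\theta\tau$. Multiplying (\ref{e:adt}) by $C\ln\mu_{p|q}$ and summing gives
$C\ln\mu(w[t_1,t_2))\le CN_0\sum_{\mathcal E}\ln\mu_{p|q}+\theta\Gamma(t_1,t_2)$.
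Take $\alpha=(1-\theta)\min_p\gamma_p$.
\end{IEEEproof}

The designs of \cite{zhao,zheng} use, for (\ref{e:ct}) and (\ref{e:dt}) respectively, the linear matrix inequalities
\begin{equation}\label{e:lmi}
A_pU+B_pT+(A_pU+B_pT)^T\preceq-\lambda_pU,
\qquad
\begin{bmatrix}-U&A_pU+B_pT\\ *&-(1-\lambda_p)U\end{bmatrix}\preceq0 .
\end{equation}
A solution $(U,T)$ with $U\succ0$ is called a \emph{certificate} for $p$. With $K=TU^{-1}$, $F=A_p+B_pK$ and $P=U^{-1}$, these inequalities are equivalent to
\begin{equation}\label{e:lyap}
F^TP+PF\preceq-\lambda_pP,\qquad F^TPF\preceq(1-\lambda_p)P .
\end{equation}
Corollaries 5 and 6 of \cite{zheng} ask for one certificate per subsystem, with $U_q\preceq\mu_{p|q}U_p$, and obtain the thresholds (\ref{e:star}). We allow the certificates to depend on the entire sequence.

\begin{def1}\label{d:att}
Numbers $\mu_{p|q}\ge1$, $p|q\in\mathcal E$, are \emph{attainable with preview}, with bound $\kappa\ge1$, if for every word $(p_0,\dots,p_k)$ there are certificates $(U_i,T_i)$ for $p_i$ such that
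\[
I\preceq U_i\preceq\kappa I,\quad \|T_i\|\le\kappa\quad(0\le i\le k),\qquad
U_{i-1}\preceq\mu_{p_i|p_{i-1}}U_i\quad(1\le i\le k).
\]
Each certificate may depend on the whole word.
\end{def1}

\begin{rmk}
A design that uses finitely many predecessors and successors has finitely many certificates, so a bound $\kappa$ exists after a common scaling. If a controller is told the required successors, it can apply the gains $T_iU_i^{-1}$. By (\ref{e:lyap}) and Lemma \ref{l:count}, it then achieves GUES over $\Sigma(\tau)$ for every $\tau>\tau^*$.
\end{rmk}

We also use three classical facts.

\begin{lem}\label{l:classical}
(a) (Sion \cite{sion}.) Let $Y$ and $W$ be nonempty compact convex sets. If $f$ is continuous on $Y\times W$, quasiconvex in its first argument and quasiconcave in its second, then $\min_Y\max_Wf=\max_W\min_Yf$.

(b) (Minkowski; see \cite{hj}.) The function $(\det X)^{1/d}$ is concave and nondecreasing on positive semidefinite $d\times d$ matrices.

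(c) (Moreau; see \cite{rw}.) Let $V:\mathbb R^n\to\mathbb R$ be convex and $\varepsilon>0$. Then $x\mapsto\min_y\{V(y)+|x-y|^2/\varepsilon\}$ is convex and has a globally Lipschitz gradient. This gradient equals $2(x-y)/\varepsilon$, where $y$ is the minimizer, and it is a subgradient of $V$ at $y$.
\end{lem}

\section{MAIN RESULTS}

This section has three parts. The first constructs a controller that uses predecessors only. The second removes the predecessors as well. The third proves the lower bounds.

\subsection{A Controller Based on Predecessors}

Fix $\kappa\ge1$. Let $\mathcal K_p$ be the set of symmetric matrices $U$ for which there are $T$ and $r\ge0$ satisfying (\ref{e:lmi}) and
\[
rI\preceq U\preceq\kappa rI,\qquad\|T\|\le\kappa r .
\]
This is a convex cone. It is closed because $r$ and $T$ are bounded in terms of $U$. Every nonzero element is positive definite, has condition number at most $\kappa$, and has a gain with $\|K\|\le\kappa$. We assume that $\mathcal K_p\ne\{0\}$ for all $p$, as is the case under Definition \ref{d:att}.

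The best product of jump factors that can be found in hindsight for $w=(p_0,\dots,p_k)$ is
\begin{equation}\label{e:M}
M(w)=\inf\Big\{\prod_{i=1}^k\mu_i:\ U_i\in\mathcal K_{p_i},\ \det U_i=1,\ U_{i-1}\preceq\mu_iU_i\Big\}.
\end{equation}
If $\mu$ is attainable with preview with bound $\kappa$, then
\begin{equation}\label{e:Mmu}
M(w)\le\kappa\,\mu(w).
\end{equation}
Indeed, dividing each $U_i$ in Definition \ref{d:att} by $d_i=(\det U_i)^{1/n}\in[1,\kappa]$ multiplies the product of the jump factors by $d_k/d_0$.

To treat both time domains together, we call a triple $(G,H,\theta)$ a \emph{step} of subsystem $p$ if it equals $(A_p,B_p,1-\lambda_p)$ in discrete time, or
\[
(I+hA_p,\ hB_p,\ 1-\lambda_ph+c_ph^2),\qquad h>0,\quad c_p=\kappa(\|A_p\|+\kappa\|B_p\|)^2,
\]
in continuous time. For a nonzero $U\in\mathcal K_p$ we have $F^TPF\preceq c_pP$. Hence (\ref{e:lyap}) gives, for every step,
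\begin{equation}\label{e:step}
(G+HK)^TU^{-1}(G+HK)\preceq\theta U^{-1}.
\end{equation}
In particular $\theta\ge0$. We say that $V$ has \emph{property $D_p(L)$} if $V$ is the square of a norm and, for every step of $p$ and every $x$, there is $u$ with
\[
|u|\le L|x|,\qquad V(Gx+Hu)\le\theta V(x).
\]

The next lemma is the central observation. Once each candidate $x^TU^{-1}x$ is weighted by $\det U$, the maximum over a convex family of candidates can be decreased by a single input.

\begin{lem}\label{l:adj}
Let $\mathcal W\subseteq\mathcal K_p$ be compact and convex, with a nonzero element. Then $V(x)=\max_{U\in\mathcal W}x^T\adj(U)x$ has property $D_p(\kappa)$.
\end{lem}
\begin{IEEEproof}
The function $V$ is a maximum of positive semidefinite quadratic forms, one of which is definite, so it is the square of a norm. For $y\ne0$, let the columns of $N$ be an orthonormal basis of $y^\perp$. Computing the first diagonal entry of the adjugate in the basis $(y/|y|,N)$ gives
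\begin{equation}\label{e:adj}
f(y,U):=y^T\adj(U)y=|y|^2\det(N^TUN).
\end{equation}
By Lemma \ref{l:classical}(b), $f$ is quasiconcave and nondecreasing in $U\succeq0$. It is convex in $y$.

Fix a step and a state $x$, and put $Y=\{Gx+Hu:|u|\le\kappa|x|\}$. For nonzero $U\in\mathcal W$, multiplying (\ref{e:step}) by $\det U$ shows that $\min_{y\in Y}f(y,U)\le\theta f(x,U)\le\theta V(x)$. The same holds for $U=0$, since $\adj(0)=0$. By Lemma \ref{l:classical}(a),
\[
\min_{y\in Y}V(y)=\max_{U\in\mathcal W}\min_{y\in Y}f(y,U)\le\theta V(x).
\]
\end{IEEEproof}

We apply this lemma to sets defined recursively along a word:
\begin{equation}\label{e:W}
\mathcal W_{(p)}=\{U\in\mathcal K_p:U\preceq I\},\qquad
\mathcal W_{(w,p)}=\{U\in\mathcal K_p:\ U\preceq U'\text{ for some }U'\in\mathcal W_w\}.
\end{equation}
They are compact and convex by induction. The order in (\ref{e:W}) is opposite to the order in (\ref{e:M}), because the adjugate is increasing while the inverse is decreasing. Put
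\[
V_w(x)=\max_{U\in\mathcal W_w}x^T\adj(U)x,\qquad m_w=\max_{U\in\mathcal W_w}\|U\| .
\]

\begin{lem}\label{l:W}
Let $w=(p_0,\dots,p_j)$ and $w'=(p_0,\dots,p_k)$ with $j\le k$. Then
\begin{gather}
(m_w/\kappa)^{n-1}|x|^2\le V_w(x)\le m_w^{n-1}|x|^2,\label{e:Wa}\\
V_{w'}\le V_w,\qquad m_{w'}\le m_w,\label{e:Wb}\\
m_{w'}\ge\kappa^{-2}M(p_j,\dots,p_k)^{-(n-1)}\,m_w.\label{e:Wc}
\end{gather}
Moreover $m_{(p)}=1$, every $m_w$ is positive, and $V_w$ has property $D_{p_j}(\kappa)$.
\end{lem}
\begin{IEEEproof}
All elements of $\mathcal W_w$ are at most $m_wI$, and an element $U'$ of largest norm satisfies $U'\succeq(m_w/\kappa)I$. Thus (\ref{e:Wa}) and (\ref{e:Wb}) follow from (\ref{e:W}) and the monotonicity of (\ref{e:adj}).

Take $U_j,\dots,U_k$ and $\mu_{j+1},\dots,\mu_k$ as in the definition of $M(p_j,\dots,p_k)$. The $n$ eigenvalues of $U_i^{-1}U_{i-1}$ are positive, are at most $\mu_i$, and have product one. Each is therefore at least $\mu_i^{-(n-1)}$, which means that
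\[
U_i\preceq\mu_i^{n-1}U_{i-1}.
\]
Consequently the matrices
\[
\widehat U_i=m_w\kappa^{-2}(\mu_{j+1}\cdots\mu_i)^{-(n-1)}U_i\in\mathcal K_{p_i}
\]
are nonincreasing in $i$. Since $\det U_j=1$, we have $U_j\preceq\kappa I$, and so $\widehat U_j\preceq U'$. If $k>j$, it follows that $\widehat U_k\in\mathcal W_{w'}$, and $\|U_k\|\ge1$ gives (\ref{e:Wc}). For $k=j$ the inequality is trivial.

Finally, $m_{(p)}=1$ because $\mathcal K_p$ is a nonzero cone. Positivity follows from (\ref{e:Wc}) with $j=0$, and Lemma \ref{l:adj} applies.
\end{IEEEproof}

Property $D_p(L)$ yields a feedback as follows.

\begin{lem}\label{l:fb}
Let $V$ have property $D_p(L)$, and let $ab|x|^2\le V(x)\le b|x|^2$ with $a,b>0$.

(Discrete-time Situation) Put $\widetilde V=V$, and let $\varphi(x)$ be the input of least norm such that $V(A_px+B_pu)\le(1-\lambda_p)V(x)$. Then $\varphi$ is homogeneous and $|\varphi(x)|\le L|x|$.

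(Continuous-time Situation) For $0<\varepsilon\le1$, put
\begin{equation}\label{e:moreau}
\widetilde V(x)=\min_y\Big\{V(y)+\frac b\varepsilon|x-y|^2\Big\},\qquad
\varphi(x)=-\frac1{\varepsilon b}B_p^T\nabla\widetilde V(x).
\end{equation}
Then $\varphi$ is homogeneous and globally Lipschitz, $V/2\le\widetilde V\le V$, and
\begin{equation}\label{e:decay}
\nabla\widetilde V(x)^T(A_px+B_p\varphi(x))\le-(\lambda_p-\varepsilon\beta)\widetilde V(x),\qquad
\beta=\lambda_p+2\|A_p\|+\frac{L^2}{4a}.
\end{equation}
\end{lem}
\begin{IEEEproof}
In discrete time the admissible inputs form a nonempty closed convex set that scales with $x$, and the claim follows.

In continuous time, divide $V$ by $b$ so that $b=1$. Homogeneity is clear, and the Lipschitz property is Lemma \ref{l:classical}(c). Taking $y=x$ gives $\widetilde V\le V$. The triangle and Cauchy--Schwarz inequalities give
\[
V(x)\le\big(\sqrt{V(y)}+|x-y|\big)^2\le(1+\varepsilon)\big(V(y)+|x-y|^2/\varepsilon\big),
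\]
so $V\le2\widetilde V$.

Let $y$ be the minimizer and $g=\nabla\widetilde V(x)$. Then $x=y+\varepsilon g/2$, and $g$ is a subgradient of $V$ at $y$. Since $\sqrt V$ is $1$-Lipschitz, $|g|^2\le4V(y)$. From $\widetilde V(x)=V(y)+\varepsilon|g|^2/4$ we obtain
\begin{equation}\label{e:sand}
(1-\varepsilon)\widetilde V(x)\le V(y)\le\widetilde V(x).
\end{equation}
For each $h>0$, property $D_p(L)$ and the subgradient inequality give an input $u_h$ with $|u_h|\le L|y|$ and
\[
V(y)+hg^T(A_py+B_pu_h)\le(1-\lambda_ph+c_ph^2)V(y).
\]
Letting $h\to0$ yields $g^TA_py\le-\lambda_pV(y)+L|y||B_p^Tg|$. Hence
\begin{align*}
g^T(A_px+B_p\varphi(x))
&\le-\lambda_pV(y)+L|y||B_p^Tg|-\frac{|B_p^Tg|^2}{\varepsilon}+\frac\varepsilon2\|A_p\||g|^2\\
&\le\Big(-\lambda_p+\frac{\varepsilon L^2}{4a}+2\varepsilon\|A_p\|\Big)V(y).
\end{align*}
Together with (\ref{e:sand}), this proves (\ref{e:decay}).
\end{IEEEproof}

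We can now define the controller. In discrete time put $\delta=0$. In continuous time choose a tolerance $\delta>0$ and a number $\varepsilon\in(0,1]$ with $\varepsilon(\lambda_p+2\|A_p\|+\kappa^{n+1}/4)\le\delta$ for all $p$. Apply Lemma \ref{l:fb} to $V_w$ with
\[
L=\kappa,\qquad a=\kappa^{-(n-1)},\qquad b=m_w^{n-1},
\]
and call the results $\widetilde V_w$ and $\varphi_w$. The controller is
\begin{equation}\label{e:ctrl}
u(t)=\varphi_w(x(t)),\qquad w=\text{the word visited during }[0,t].
\end{equation}

\begin{thm}\label{t:online}
Consider (\ref{e:ct}) or (\ref{e:dt}), and suppose that $\mathcal K_p\ne\{0\}$ for all $p$. Under the causal controller (\ref{e:ctrl}), every switching signal and all $t_1<t_2$ satisfy
\begin{equation}\label{e:main}
|x(t_2)|^2\le2\kappa^{3(n-1)}\,M(w[t_1,t_2))^{C_n}\,e^{-\Gamma(t_1,t_2)+\delta(t_2-t_1)}\,|x(t_1)|^2 .
\end{equation}
In particular, if $\mu$ is attainable with preview with bound $\kappa$ and $\tau>C_n\tau^*$, then the closed loop is GUES over $\Sigma(\tau)$, provided in continuous time that $\delta$ is small enough. This holds for both SBASDT and SBAPDT.
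\end{thm}
\begin{IEEEproof}
Between switches, $\widetilde V_w(x(t))$ decays at rate at least $\gamma_{\sigma(t)}-\delta$, by Lemma \ref{l:fb}. At a switch neither $V_w$ nor $m_w$ increases, by (\ref{e:Wb}). In view of (\ref{e:moreau}), $\widetilde V_w$ does not increase either. Let $w$ and $w'$ be the words visited during $[0,t_1]$ and $[0,t_2)$. Using (\ref{e:Wa}), we get
\[
(m_{w'}/\kappa)^{n-1}|x(t_2)|^2\le2\widetilde V_{w'}(x(t_2))
\le2e^{-\Gamma(t_1,t_2)+\delta(t_2-t_1)}\,m_w^{n-1}|x(t_1)|^2 .
\]
Now (\ref{e:Wc}) gives (\ref{e:main}). The last assertion follows from (\ref{e:Mmu}) and Lemma \ref{l:count} whenever $\delta<\alpha$.
\end{IEEEproof}

\begin{rmk}
Apart from $\kappa$ and $\varepsilon$, the controller uses only the data $(A_p,B_p,\lambda_p)$ of subsystems that have already appeared. The estimate (\ref{e:main}) compares it with the best certificates for the \emph{actual} sequence on each interval. It therefore also applies to refinements of \cite{zheng} in which the jump factors depend on longer words. If the cones of all visited subsystems share a nonzero element, then $M=1$, and the controller stabilizes at any switching speed without knowing that element.
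\end{rmk}

\begin{rmk}
By (\ref{e:adj}) and (\ref{e:W}), evaluating $V_w(x)$ is a determinant maximization under linear matrix inequalities, whose number grows linearly with the length of $w$. The unit ball of $V_w$ is an intersection of ellipsoids, whereas the composite quadratic functions of \cite{hl} describe convex hulls of ellipsoids. For $n=2$ we have $C_n=1$, which is closely related to the planar control-sharing result of \cite{gbc}.
\end{rmk}

\subsection{Controllers Based on the Active Subsystem}

When the subsystems and the numbers $\mu_{p|q}$ are known, the memory can be removed at no further cost. This step follows the idea of \cite{lima} that a worst case over histories defines a norm.

\begin{thm}\label{t:static}
Consider (\ref{e:ct}) or (\ref{e:dt}). Let $\mu$ be attainable with preview, and let $\tau>C_n\tau^*$. Then there is a homogeneous feedback $u=\varphi_{\sigma(t)}(x)$, globally Lipschitz in continuous time, that makes the system GUES over $\Sigma(\tau)$ for every chatter bound.
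\end{thm}
\begin{IEEEproof}
Let $\kappa$ be the bound in Definition \ref{d:att}. By (\ref{e:Wa}), (\ref{e:Wc}) with $j=0$, and (\ref{e:Mmu}),
\[
\mu(w)^{C_n}V_w(x)\ge a|x|^2,\qquad a=\kappa^{-3(n-1)-C_n}.
\]
Put $E_w=\{x:\mu(w)^{C_n}V_w(x)\le1\}$. Let $\Omega_p$ be the closed convex hull of the union of the sets $E_w$ over all words ending in $p$. It is symmetric and lies in the ball of radius $a^{-1/2}$. It contains the unit ball, because $E_{(p)}$ does. Let $V_p$ be the square of the norm with unit ball $\Omega_p$. Then $a|x|^2\le V_p(x)\le|x|^2$.

If $w$ ends in $q$ and $p|q\in\mathcal E$, then (\ref{e:Wb}) gives $E_w\subseteq\mu_{p|q}^{C_n/2}E_{(w,p)}$. Hence
\begin{equation}\label{e:jump}
V_p\le\mu_{p|q}^{C_n}V_q .
\end{equation}

Put $L=\kappa a^{-1/2}$ and fix a step of $p$. Consider the set of states $x$ for which some $u$ with $|u|\le L$ gives $Gx+Hu\in\sqrt\theta\,\Omega_p$. This set is closed and convex. By Lemma \ref{l:W} it contains $E_w$ for every $w$ ending in $p$, so it contains $\Omega_p$. Since $V_p(x)=1$ implies $|x|\ge1$, scaling shows that $V_p$ has property $D_p(L)$.

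Apply Lemma \ref{l:fb} to each $V_p$, with $b=1$ and a common $\varepsilon$. Because $\mu_{p|q}\ge1$, inequality (\ref{e:jump}) passes to the functions $\widetilde V_p$. These decay at the rates $\gamma_p$, up to a loss in continuous time that tends to zero with $\varepsilon$. Lemma \ref{l:count} completes the proof.
\end{IEEEproof}

With a larger exponent, one can return all the way to the matrix inequalities of \cite{zheng}. The proof averages gradients of support functions and integrates by parts. This is the mechanism of the Steiner point used in \cite{bklls,aggt,sellke}. Here it is applied on the positive definite cone, and to an infimum over all histories.

\begin{thm}\label{t:linear}
Consider (\ref{e:ct}) or (\ref{e:dt}), and let $\mu$ be attainable with preview. Put $C_n'=(n-1)^2(n+2)/2$. Then there is one certificate $(U_p,T_p)$ for each subsystem such that
\[
U_q\preceq\mu_{p|q}^{C_n'}U_p\qquad\text{for all }p|q\in\mathcal E .
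\]
Consequently the linear gains $K_p=T_pU_p^{-1}$ make the system GUES over $\Sigma(\tau)$ for every $\tau>C_n'\tau^*$.
\end{thm}
\begin{IEEEproof}
For $X\succ0$ define
\[
h_w(X)=\mu(w)^{n-1}\max_{U\in\mathcal W_w}\tr(XU),\qquad h_p=\inf\{h_w:\ w\text{ ends in }p\}.
\]
The set $\mathcal W_w$ has an element that is at least $(m_w/\kappa)I$. Thus (\ref{e:Wc}), (\ref{e:Mmu}) and (\ref{e:W}) give, with $c=\kappa^{-(n+2)}$,
\begin{equation}\label{e:h}
c\tr X\le h_p(X)\le\tr X,\qquad h_p\le\mu_{p|q}^{n-1}h_q .
\end{equation}

Fix $a>0$. For a measurable function $h$ that is positively homogeneous of degree one and bounded below by a positive multiple of the trace, put
\[
S(h)=a\int_{X\succ0}X^{-1}e^{-h(X)}(\det X)^a\,dX .
\]
The integral converges: in eigenvalue coordinates the Jacobian grows polynomially, and each eigenvalue enters near zero with exponent at least $a-1>-1$. The matrix $S(h)$ is nonincreasing in $h$. A change of scale gives
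\begin{equation}\label{e:scale}
S(\nu h)=\nu^{-d}S(h),\qquad d=\frac{n(n+1)}2-1+na,\quad\nu>0 .
\end{equation}
Orthogonal invariance gives $S(\tr)=s_aI$ for some $s_a>0$.

We claim that $S(h_p)\in\mathcal K_p$. First let $h$ be the minimum of finitely many $h_w$ with $w$ ending in $p$. Each $h_w$ is the support function of a compact convex subset of $\mathcal K_p$, so it is Lipschitz and its gradient lies in $\mathcal K_p$ wherever it exists. Almost everywhere, $\nabla h$ equals the gradient of an $h_w$ attaining the minimum. The function $e^{-h}(\det X)^a$ is locally Lipschitz on the open cone, tends to zero at its boundary and at infinity, and has an integrable gradient. Integration along lines shows that this gradient has integral zero. Since $\nabla(\det X)^a=a(\det X)^aX^{-1}$, we obtain
\[
S(h)=\int_{X\succ0}\nabla h(X)\,e^{-h(X)}(\det X)^a\,dX\in\mathcal K_p .
\]
There are countably many words, so $h_p$ is a decreasing limit of such minima. Dominated convergence and the closedness of $\mathcal K_p$ prove the claim.

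Put $U_p=S(h_p)/s_a\in\mathcal K_p$. By (\ref{e:h}) and (\ref{e:scale}),
\[
I\preceq U_p\preceq c^{-d}I,\qquad U_q\preceq\mu_{p|q}^{(n-1)d}U_p .
\]
Let $a\to0$ along a sequence on which all $U_p$ converge. Then $(n-1)d\to C_n'$, and the limits are the required matrices. Stability follows from (\ref{e:lyap}) and Lemma \ref{l:count}.
\end{IEEEproof}

\begin{rmk}
The exponents $C_n$ and $C_n'$ do not depend on $\kappa$, on $\mathcal E$, or on the number of subsystems. The loss is proportional on each transition. In particular, a transition whose threshold is zero with preview still has threshold zero without it.
\end{rmk}

\subsection{Optimality}

The proof of Theorem \ref{t:online} loses a factor $n-1$ twice, once in reversing the matrix order and once in taking the adjugate. The next theorem shows that the full product is necessary.

\begin{thm}\label{t:sharp}
Let $n\ge2$ and $0<C<(n-1)^2$. In each time domain there are a system of dimension $n$, a set $\mathcal E$, rates $\gamma_p=2$ and numbers $\mu_{p|q}>1$ with the following properties.

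(a) The numbers $\mu_{p|q}$ are attainable with preview, by certificates that depend only on the active subsystem and its next $n-2$ successors.

(b) For every causal controller there is a signal with SBASDT $C\tau^*$ and chatter bound $1$ under which the solution from $x(0)=e_1$ is unbounded. The same holds for SBAPDT.
\end{thm}

The construction forces the controller to move the state into a set of $n-1$ coordinates. One of them is harmless, and the successors reveal which. Without preview, the state is amplified once for each of the other $n-2$. The amplification factors are tuned so that the controller gains almost nothing from the order in which it tries the coordinates.

\begin{IEEEproof}
Put $\Lambda=n(n-2)$, so that $1+\Lambda=C_n$. Choose $\eta>0$ small and then $R>0$ large so that
\begin{equation}\label{e:E}
E:=R+e^{-\eta}\Lambda\Big(R-\frac{\ln n}\eta\Big)-C(R+1)>0 .
\end{equation}
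A number $\rho>1$ will be chosen last.

\emph{Step 1: An inequality.} For a vector of \emph{levels} $\ell\in\mathbb R^n$, define
\[
\Psi(\ell)=\frac1\eta\ln\sum_je^{\eta\ell_j},\qquad
\pi_j=\frac{e^{\eta\ell_j}}{\sum_ke^{\eta\ell_k}},\qquad
d_j(\ell)=\frac1{1+\Lambda\pi_j}\in\Big[\frac1{C_n},1\Big].
\]
Let $\ell_i=\max_j\ell_j$. Then $\pi_i\ge1/n$, so
\[
\sum_{j\ne i}1/d_j\le n-1+\Lambda(1-1/n)=(n-1)^2.
\]
The Cauchy--Schwarz inequality gives $\sum_{j\ne i}d_j\ge1$. For $r\ne i$ we also have $1-d_r=\Lambda\pi_rd_r$ and
\[
\Psi(\ell+d_re_r)-\Psi(\ell)=\frac1\eta\ln\big(1+\pi_r(e^{\eta d_r}-1)\big)\le e^\eta\pi_rd_r .
\]
Therefore
\begin{equation}\label{e:pot}
\sum_{j\ne i,r}d_j\ge e^{-\eta}\Lambda\big(\Psi(\ell+d_re_r)-\Psi(\ell)\big).
\end{equation}

\emph{Step 2: The switching graph.} A subsystem is labelled by a tuple $(\ell,i,J,d)$ and a sign. Here $i$ is an index, $J$ is a nonempty set of indices not containing $i$, and $d\in[0,1]^n$. When $\ell_i=\max_j\ell_j$, write
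\[
O(\ell,i)=\big(\ell,\ i,\ \{1,\dots,n\}\setminus\{i\},\ d(\ell)\big).
\]
The following rules give the successors of $(\ell,i,J,d)$. A successor may have either sign.
\begin{itemize}
\item[(R1)] If $J$ has at least two elements, the successors are $(\ell,k,J\setminus\{k\},d)$ for $k\in J$.
\item[(R2)] If $J=\{r\}$ and $\ell'=\ell+d_re_r$ has $\max_j\ell'_j<R$, the successor is $O(\ell',r)$ when $\ell'_r$ is a largest entry of $\ell'$. Otherwise it is the \emph{transfer} $(\ell',r,\{j\},0)$, where $j$ is the first index of a largest entry.
\item[(R3)] If $J=\{r\}$ and $\ell'=\ell+d_re_r$ has $\max_j\ell'_j\ge R$, the successor is $O(0,r)$.
\end{itemize}
Let $\mathcal S$ consist of the labels reachable from $O(0,1)$, including $O(0,1)$ with both signs. Their levels lie in $[0,R)$. Hence $R\le\ell'_r<R+1$ in (R3).

A \emph{round} consists of the $n-1$ labels from some $O(\ell,i)$ until $J$ is a single index $r$. In it, (R1) is used exactly once for each $k\ne i,r$. Rounds are separated by at most one transfer. A \emph{phase} runs from some $O(0,i)$ until the next use of (R3). Each round increases the sum of the levels by at least $1/C_n$. Thus the number of labels in a phase is bounded by some $N_*$ independent of $\rho$, and $\mathcal S$ is finite.

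\emph{Step 3: The matrices.} For the label $(\ell,i,J,d)$ with sign $\pm$, put
\[
\xi=\pm\rho^{-\ell_i}e_i+\sum_{j\in J}\rho^{-\ell_j-d_j}e_j,\qquad
v_j=\rho^{\ell_j+d_j}e_j,\qquad\Pi_j=v_j\xi^T\quad(j\in J).
\]
Since $\xi^Tv_j=1$, each $\Pi_j$ is a projection. Let $j_0=\min J$. Take $A=\Pi_{j_0}-2I$ and $\lambda=2$ in continuous time. Take $A=e^{-1}\Pi_{j_0}$ and $\lambda=1-e^{-2}$ in discrete time. The columns of $B$ are $v_j-v_{j_0}$ for $j\in J$, padded with zero columns to a common size. Define
\[
\mu_{p|q}=10n\rho^{2(R+1)}\ \text{ for (R3)},\qquad\mu_{p|q}=10n\ \text{ for (R1) and (R2)}.
\]

\emph{Step 4: Proof of (a).} Extend a given word, if necessary, to complete its last round. For each of its labels, let $r$ be the index that remains at the end of the round. For a transfer, let $r$ be the only element of $J$. In either case $r$ is determined by at most $n-2$ successors. Since $\Pi_r-\Pi_{j_0}=(v_r-v_{j_0})\xi^T$, a linear gain replaces $\Pi_{j_0}$ by $\Pi=\Pi_r$ in $A$. Put $\ell^+=\ell+d_re_r$, $D=\diag(\rho^{\ell^+_j})$, and
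\[
P=\Pi^TD^{-2}\Pi+(I-\Pi)^TD^{-2}(I-\Pi).
\]
Then $P\Pi=\Pi^TP=\Pi^TP\Pi\preceq P$, so (\ref{e:lyap}) holds in both time domains.

We have $D^{-1}\Pi D=e_r(D\xi)^T$, and all entries of $D\xi$ have modulus at most one. Hence $\|D^{-1}\Pi D\|\le\sqrt n$ and $\frac12I\preceq DPD\preceq(n+(1+\sqrt n)^2)I\preceq5nI$. The matrix $U=5nP^{-1}$ therefore satisfies
\[
D^2\preceq U\preceq10nD^2 .
\]
Within a phase $\ell^+$ is nondecreasing in every entry, and always $I\preceq D^2\preceq\rho^{2(R+1)}I$. Thus consecutive certificates satisfy the jump inequalities with the stated $\mu_{p|q}$. Only finitely many certificates occur, so a bound $\kappa$ exists.

\emph{Step 5: Proof of (b).} For SBASDT, stay for time $1$ in the first subsystem and for time $\lceil C\tau^*_{p|q}\rceil$ in $p$ after each switch $p|q$. For SBAPDT, stay in $q$ for time $\lceil C\tau^*_{p|q}\rceil$, which does not depend on the successor $p$. In any interval, all but at most one of the switches $p|q$ have their associated visit inside the interval, so (\ref{e:adt}) holds with $N_0=1$. Every visit lasts at least one time unit, and a phase lasts at most
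\begin{equation}\label{e:time}
C(R+1)\ln\rho+N_*\Big(1+\frac C2\ln(10n)\Big).
\end{equation}

Fix a causal controller. The state at a switching time does not depend on which subsystem is activated at that time, so we may choose each successor after seeing the state. Put $z(t)=e^tx(t)$. Since $\xi^TB=0$ and $e_i^TB=0$, the following holds during a visit to $(\ell,i,J,d)$, whatever the input: $\xi^Tz$ is constant, and $|z_i|$ is reduced by a factor of at least $e$.

Let $y=\rho^{-\ell_i}|z_i|$ at the start of the visit, and choose the sign of the label so that $|\xi^Tz|\ge y$. At the end of the visit, $|\sum_{j\in J}\xi_jz_j|\ge y-y/e\ge y/2$. Hence some $k\in J$ satisfies
\[
\rho^{-\ell_k-d_k}|z_k|\ge\frac y{2n}.
\]
In (R1), choose this $k$. In (R2) and (R3), necessarily $k=r$. The value $y'$ at the start of the next visit then satisfies
\[
y'\ge\frac{\rho^{d_k}y}{2n}\ \text{ in (R1)},\qquad
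y'\ge\frac y{2n}\ \text{ in (R2)},\qquad
y'\ge\frac{\rho^Ry}{2n}\ \text{ in (R3)}.
\]
During a phase, $\Psi$ rises from $(\ln n)/\eta$ to at least $R$. By (\ref{e:pot}), the exponents $d_k$ collected in (R1) sum to at least $e^{-\eta}\Lambda(R-(\ln n)/\eta)$.

At the start of each phase the levels are zero, so $e^{-t}y=|x_i|$, and initially this equals $1$. By (\ref{e:E}) and (\ref{e:time}), each phase multiplies this quantity by at least $c_0\rho^E$, where $c_0>0$ does not depend on $\rho$ or on the controller. Choose $\rho$ so that $c_0\rho^E\ge2$. The solution is then unbounded.
\end{IEEEproof}

Finally, we show that the comparison must be restricted in some way, as it is by the quadratic certificates of Definition \ref{d:att}. Recall that a signal has average dwell time $\tau$ \cite{hm} if it has at most $N_0+(t_2-t_1)/\tau$ switches in every interval $[t_1,t_2)$.

\begin{thm}\label{t:nonquad}
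For every $C>0$ there are a single-input system (\ref{e:ct}) with $n=3$, a set $\mathcal E$ and a number $\tau>0$ with the following properties. Linear gains depending on the active subsystem and one successor achieve GUES under average dwell time $\tau$, for every chatter bound. No causal controller achieves GUES over the signals whose visits all last at least $C\tau$.
\end{thm}
\begin{IEEEproof}
Let $Q\ge10C$ be a large even integer and $\omega=\pi/Q$. For the \emph{locations} $j=0,\dots,Q-1$, put
\[
v_j=(\cos j\omega,\ \sin j\omega,\ 0)^T,\qquad
\xi_j=\frac{\big(\cos((j-\frac23)\omega),\ \sin((j-\frac23)\omega),\ 0\big)^T}{\cos(2\omega/3)},
\]
and
\[
g=\frac{\cos(\omega/3)}{\cos(2\omega/3)},\qquad g'=\frac{\cos(4\omega/3)}{\cos(2\omega/3)},\qquad y=g-g^{-1}.
\]
Then $\xi_j^Tv_j=1$, $\xi_{j+1}^Tv_j=g$ for $j<Q-1$, and $\xi_0^Tv_{Q-1}=-g$. All other products $\xi_k^Tv_j$ have modulus at most $g'$. Since $g=1+\omega^2/6+O(\omega^4)$ and $g'=1-2\omega^2/3+O(\omega^4)$, we may assume that $g'+y\le g^{-1}$. Also $g+y\le g^3$, because $(g^2-1)^2\ge0$.

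Let $b>0$. An even location carries one subsystem, with $A=b(v_j\xi_j^T-I)-I$ and $B=e_3$. An odd location carries two subsystems, with $A=b(v_j(\xi_j\pm e_3)^T-I)-I$ and $B=0$. The allowed switches are those from location $j$ to location $j+1$ modulo $Q$.

\emph{With one successor.} At an even location whose successor has sign $\varsigma$, apply $u=-b\varsigma y\,\xi_j^Tx$. This replaces $v_j$ by $v_j-\varsigma ye_3$. (If no switch follows, use either sign.) Every closed-loop matrix is now $b(\Pi-I)-I$ for a projection $\Pi=\hat v\hat\xi^T$. For $z=e^tx$, the transition matrix of a visit is a convex combination of $I$ and $\Pi$. The transition matrix across $N$ switches is thus a convex combination of products of these projections along subsequences of the visits.

The norm of such a product is at most a constant times the product of the factors $|\hat\xi_{\rm later}^T\hat v_{\rm earlier}|$ over consecutive members of the subsequence. A factor is at most $1$ between locations of equal parity, and at most $g$ from an odd to an even location. From an even location $j$ to an odd one it is at most $g^{-1}$, unless the later visit is at $j+1$ with the sign opposite to $\varsigma$. In that case it is at most $g^3$, and the two visits are more than $Q$ switches apart. Changes of parity alternate, so the product of all factors is at most $g^{1+4N/Q}$. This gives GUES for $\tau=5(\ln g)/Q$, whatever the value of $b$.

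\emph{Without preview.} Start at location $0$, and let each visit last $\tau_1=(\ln g)/2\ge C\tau$. Choose the signs independently and uniformly at random. At even locations, the first two coordinates of $z$ are affected neither by the input nor by $z_3$. At odd locations, causality makes the entering state independent of the sign. Hence, under every causal controller, the expectation of $(z_1,z_2)$ is multiplied at location $j$ by
\[
e^{-b\tau_1}I+(1-e^{-b\tau_1})v_j\xi_j^T,
\]
restricted to the plane. As $b\to\infty$, the product over one cycle tends to a rank-one matrix with a simple real eigenvalue of modulus $g^Q>e^{Q\tau_1}$. For large $b$ the product therefore has a real eigenvalue of modulus greater than $e^{Q\tau_1}$. If $x(0)$ is a corresponding eigenvector, the expectation of $x(t)$ is unbounded. This excludes GUES.
\end{IEEEproof}

\section{NUMERICAL EXAMPLE}

This example shows that the estimate (\ref{e:main}) covers classes of signals that no choice of one linear gain per subsystem can stabilize. Consider (\ref{e:dt}) with
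\[
A_1=\begin{bmatrix}0&0&1\\0&0&0\\0&0&0\end{bmatrix},\quad
A_2=\begin{bmatrix}0&0&0\\0&0&0\\-2&2&0\end{bmatrix},\quad
A_3=\begin{bmatrix}0&0&0\\0&0&0\\2&2&0\end{bmatrix},\quad
B_1=e_2,\quad B_2=B_3=0,
\]
and $\mathcal E=\{2|1,\,1|2,\,3|1,\,1|3\}$.

Let $k$ be the third entry of a gain $K_1$. Over one period, the signal $1,2,1,2,\dots$ maps $e_3$ to $2(k-1)e_3$, and the signal $1,3,1,3,\dots$ maps it to $2(k+1)e_3$. One of these multipliers has modulus at least $2$. No mode-dependent linear design can therefore admit both signals.

Now take $\lambda_p=3/4$ and
\[
V_\pm(x)=x_1^2+64(x_2\mp x_1)^2+4x_3^2 .
\]
The function $V_+$ satisfies (\ref{e:lyap}) for subsystem 2, and for subsystem 1 with $u=x_3$. The function $V_-$ does so for subsystem 3, and for subsystem 1 with $u=-x_3$. The two forms have equal determinants. They differ by a planar shear of size $16$, so $V_\pm\le258V_\mp$.

Take $\kappa$ large enough to include these certificates. Let $\nu(w)$ be the number of changes between 2 and 3 after all the 1's are deleted from $w$. Then $M(w)\le258^{\nu(w)}$, and Theorem \ref{t:online} gives
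\[
|x(t_2)|^2\le2\kappa^6\cdot258^{4\nu(w[t_1,t_2))}\cdot4^{-(t_2-t_1)}|x(t_1)|^2 .
\]
Since $4\ln258/\ln4<17$, the controller (\ref{e:ctrl}) achieves GUES over all signals with $\nu(w[t_1,t_2))\le N_0+(t_2-t_1)/17$. This class allows a switch at every step and contains both signals above. The controller is not told that $\nu$ is the relevant count.

\section{CONCLUSION}

For uniformly bounded quadratic designs with prescribed decay rates, knowledge of the whole switching order is worth a factor of exactly $(n-1)^2$, in the worst case, in the sequence-based average dwell time thresholds. This holds for the subsequence and the preceding conventions, in continuous and in discrete time. The upper bound is attained by a controller built from adjugates of the candidate Lyapunov matrices, and also by memoryless homogeneous feedback.

Two questions are left open. For one linear gain per subsystem, we have only placed the optimal factor between $(n-1)^2$ and $(n-1)^2(n+2)/2$. Also, the systems in Theorem \ref{t:sharp} have a restricted transition graph and input matrices of rank up to $n-2$, so smaller factors may hold for special graphs or for few inputs.

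\begin{thebibliography}{99}

\bibitem{morse} A. S. Morse, ``Supervisory control of families of linear set-point controllers, Part I: Exact matching,'' \emph{IEEE Trans. Autom. Control}, vol. 41, 1996.

\bibitem{hm} J. P. Hespanha and A. S. Morse, ``Stability of switched systems with average dwell-time,'' in \emph{Proc. 38th IEEE Conf. Decision and Control}, 1999.

\bibitem{zhao} X. Zhao, L. Zhang, P. Shi, and M. Liu, ``Stability and stabilization of switched linear systems with mode-dependent average dwell time,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.

\bibitem{zheng} D. Zheng, H. Zhang, J. A. Zhang, and S. W. Su, ``Stability analysis for switched systems with sequence-based average dwell time,'' arXiv:1811.01185, 2018.

\bibitem{ld} J.-W. Lee and G. E. Dullerud, ``Uniform stabilization of discrete-time switched and Markovian jump linear systems,'' \emph{Automatica}, vol. 42, 2006.

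\bibitem{eld} R. Essick, J.-W. Lee, and G. E. Dullerud, ``Control of linear switched systems with receding horizon modal information,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.

\bibitem{philippe} M. Philippe, R. Essick, G. E. Dullerud, and R. M. Jungers, ``Stability of discrete-time switching systems with constrained switching sequences,'' \emph{Automatica}, vol. 72, 2016.

\bibitem{drj} M. Della Rossa and R. M. Jungers, ``Multiple Lyapunov functions and memory: A symbolic dynamics approach to systems and control,'' \emph{SIAM J. Control Optim.}, vol. 62, 2024.

\bibitem{lima} T. Alves Lima, M. Della Rossa, and A. Girard, ``Feedback stabilization of switched systems: Memory is not needed,'' arXiv:2605.19709, 2026.

\bibitem{drt} M. Della Rossa and A. Tanwani, ``Converse Lyapunov results for stability of switched systems with average dwell-time,'' arXiv:2405.03560, 2024.

\bibitem{bklls} S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, ``Chasing nested convex bodies nearly optimally,'' arXiv:1811.00999, 2018.

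\bibitem{aggt} C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, ``Chasing convex bodies with linear competitive ratio,'' arXiv:1905.11877, 2019.

\bibitem{sellke} M. Sellke, ``Chasing convex bodies optimally,'' arXiv:1905.11968, 2019.

\bibitem{ygw} J. Yu, V. Gupta, and A. Wierman, ``Online stabilization of unknown linear time-varying systems,'' arXiv:2304.02878, 2023.

\bibitem{gbc} S. Grammatico, F. Blanchini, and A. Caiti, ``Control-sharing and merging control Lyapunov functions,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.

\bibitem{sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol. 8, 1958.

\bibitem{hj} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed. Cambridge University Press, 2013.

\bibitem{rw} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.

\bibitem{hl} T. Hu and Z. Lin, ``Composite quadratic Lyapunov functions for constrained control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 48, 2003.

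\end{thebibliography}

\end{document}
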